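# A Remainder-Free Proof of the Switching-Time Gradient Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the formula of Egerstedt, Wardi, and Axelsson for the gradient of an integral cost with respect to the switching times of a switched-mode system. The modal sequence, initial state, and final time are fixed. The modal functions and the running cost are continuously differentiable, and the modal functions grow at most linearly. An averaged costate, a device known from other areas of optimal control, expresses the cost difference between two schedules exactly, and the formula then follows by continuity. The state is never differentiated with respect to a switching time, and no remainder is estimated. The argument also covers coinciding switching times and the insertion of modes.

**Keywords.** Switched dynamical systems, switching-time optimization, gradient formula, averaged costate, mode insertion.

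## I. Introduction

A switched-mode system with a fixed modal sequence evolves according to

$$\dot x(t)=f_i(x(t)),\qquad t\in[\tau_{i-1},\tau_i),\quad i=1,\ldots,N+1, \tag{1}$$

where $x(0)=x_0\in\mathbb R^n$ and $0=\tau_0\le\tau_1\le\cdots\le\tau_{N+1}=T$. Descent algorithms for choosing the switching times $\bar\tau=(\tau_1,\ldots,\tau_N)$ require the gradient of the cost

$$J(\bar\tau)=\int_0^T L(x(t))\,dt. \tag{2}$$

Following work of Xu and Antsaklis [13], Egerstedt, Wardi, and Axelsson [4, Proposition 2.2] expressed this gradient in terms of a single costate $p$. They assume twice continuously differentiable data and modal functions of at most linear growth. For $0<\tau_1<\cdots<\tau_N<T$, they prove that

$$\frac{\partial J}{\partial\tau_i}(\bar\tau)=p(\tau_i)^\top\big(f_i(x(\tau_i))-f_{i+1}(x(\tau_i))\big). \tag{3}$$

The proofs of (3) known to us approximate the change in the state to first order, and then use the costate to eliminate the approximation. Ref. [4] takes the necessary second-order error bound from Polak [8]. Aghaee and Hager [1] derive such a bound directly. Rüffler and Hante [10], in a Banach-space setting that allows $C^1$ data and coinciding switching times, differentiate the state with respect to each switching time. Exact formulas for cost increments appear in [3], [7]; the derivation in [3] also begins by differentiating the flow.

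This paper omits the approximation step. The difference between two trajectories satisfies a linear equation exactly, provided that the Jacobian is averaged over the segment joining them. The costate of that equation gives the cost difference exactly, and it only remains to observe that this costate tends to $p$.

The averaging device is not ours. It is Hadamard's lemma, as used in the classical proof of differentiable dependence on initial data [6, Ch. V]. The corresponding costate is the intermediate adjoint state of Bonnans and Casas [2] and the averaged adjoint of Sturm [11], [12], and it underlies error representations for numerical integrators [5]. Identity (8) below is an instance of the identity used in those works; compare [12, Lemma 2.5]. Our contribution is the resulting proof of (3), which we have not found in the literature on switched systems. It uses no result of the works just cited.

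Section II proves the gradient formula, and Section III treats the insertion of modes. Section IV compares the argument with other proofs, and Section V concludes.

## II. Problem Formulation and Gradient Formula

Let the modal functions $f_1,\ldots,f_{N+1}$ be taken from a family $\{g_\alpha\}_{\alpha\in A}$. We make the following assumption, which is that of [4] with one derivative fewer.

**Assumption 2.1.** (i) The functions $g_\alpha:\mathbb R^n\to\mathbb R^n$ and $L:\mathbb R^n\to\mathbb R$ are continuously differentiable.

(ii) There is $K_0>0$ such that $\|g_\alpha(x)\|\le K_0(\|x\|+1)$ for all $x$ and $\alpha$.

Solutions of differential equations are absolutely continuous and satisfy the equations almost everywhere. We write $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $L^1$ and supremum norms on $[0,T]$.

Besides existence and uniqueness of solutions, the only fact about differential equations that we need is Gronwall's inequality. If $w$ is absolutely continuous and vanishes at $0$ or at $T$, and $K,u\ge0$ are integrable, then

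$$\|\dot w\|\le K(t)\|w\|+u(t)\quad\Longrightarrow\quad \|w\|_\infty\le e^{\|K\|_1}\|u\|_1. \tag{4}$$

Indeed, if $w(0)=0$, then $e^{-\int_0^tK}\|w(t)\|$ has derivative at most $u(t)$; the other case follows by reversing time. Applied to $w=x-x_0$, (4) shows that the trajectories of all schedules exist on $[0,T]$ and lie in one closed ball $\Gamma$.

Let $\Lambda:=\{\bar\tau:0\le\tau_1\le\cdots\le\tau_N\le T\}$. For $\bar\tau\in\Lambda$, Eq. (1) reads $\dot x=h(x,t)$ with

$$h(x,t)=f_{N+1}(x)+\sum_{i=1}^N\mathbf 1_{[0,\tau_i)}(t)\,(f_i-f_{i+1})(x), \tag{5}$$

because the sum telescopes. The costate is defined by

$$\dot p=-\Big(\frac{\partial h}{\partial x}(x(t),t)\Big)^{\!\top}p-\nabla L(x(t)),\qquad p(T)=0. \tag{6}$$

The following lemma does not depend on the particular form of $h$. It compares $x$ with another curve $y$ through the *defect*

$$d(t):=\dot y(t)-h(y(t),t). \tag{7}$$

**Lemma 2.1.** Let $\Gamma\subset\mathbb R^n$ be convex and compact, and let $L$ be $C^1$. Let $h(x,t)$ be measurable in $t$ and $C^1$ in $x$, with $\|\frac{\partial h}{\partial x}\|\le K(t)$ on $\Gamma$ for an integrable $K$. Fix a solution $x:[0,T]\to\Gamma$ of $\dot x=h(x,t)$, with costate $p$. Then to each absolutely continuous $y:[0,T]\to\Gamma$ with $y(0)=x(0)$ there corresponds a continuous function $p_y$ such that

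$$\int_0^T\big(L(y)-L(x)\big)\,dt=\int_0^T p_y^\top d\;dt. \tag{8}$$

Moreover, $y\to x$ and $p_y\to p$ uniformly as $\|d\|_1\to0$.

*Proof.* Put $z:=y-x$ and

$$M_y(t):=\int_0^1\frac{\partial h}{\partial x}(x+\theta z,t)\,d\theta,\qquad b_y(t):=\int_0^1\nabla L(x+\theta z)\,d\theta .$$

Then $\|M_y\|\le K$, and the fundamental theorem of calculus gives

$$\dot z=M_yz+d,\qquad L(y)-L(x)=b_y^\top z. \tag{9}$$

Define $p_y$ by $\dot p_y=-M_y^\top p_y-b_y$ and $p_y(T)=0$, so that $p_x=p$. Then

$$\frac{d}{dt}\big(p_y^\top z\big)=p_y^\top d-b_y^\top z .$$

Since $p_y^\top z$ vanishes at $0$ and at $T$, integration yields (8).

Now let $\|d\|_1\to0$. By (9) and (4), $z\to0$ uniformly. Hence $M_y\to M_x$ and $b_y\to b_x$ pointwise, and so in $L^1$ by dominated convergence. The function $w:=p_y-p$ vanishes at $T$ and satisfies

$$\dot w=-M_y^\top w-(M_y-M_x)^\top p-(b_y-b_x),$$

so $w\to0$ uniformly by (4). ∎

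Denote the right-hand side of (3) by $q_i(\bar\tau)$, and set $\bar q:=(q_1,\ldots,q_N)$. This vector is defined on all of $\Lambda$.

**Proposition 2.1.** Under Assumption 2.1, for every $\bar\tau\in\Lambda$,

$$J(\bar s)-J(\bar\tau)=\langle\bar q(\bar\tau),\bar s-\bar\tau\rangle+o(\|\bar s-\bar\tau\|)\qquad\text{as }\bar s\to\bar\tau\text{ in }\Lambda. \tag{10}$$

In particular, $J$ is differentiable in the interior of $\Lambda$, and (3) holds there. At a boundary point, its derivative in any feasible direction $v$ is $\langle\bar q(\bar\tau),v\rangle$.

*Proof.* Apply Lemma 2.1 with $h$ given by (5), and with $x$ and $y$ the trajectories of $\bar\tau$ and $\bar s$. By (5),

$$d=\sum_{i=1}^N\big(\mathbf 1_{[0,s_i)}-\mathbf 1_{[0,\tau_i)}\big)\,(f_i-f_{i+1})(y).$$

Therefore (8) becomes

$$J(\bar s)-J(\bar\tau)=\sum_{i=1}^N\int_{\tau_i}^{s_i}p_y^\top(f_i-f_{i+1})(y)\,dt. \tag{11}$$

The $i$th integral equals $s_i-\tau_i$ times the value of its continuous integrand at some point between $\tau_i$ and $s_i$. As $\bar s\to\bar\tau$ we have $\|d\|_1\to0$, because the $f_i$ are bounded on $\Gamma$. Thus $y\to x$ and $p_y\to p$ uniformly, and that value tends to $q_i(\bar\tau)$. ∎

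We remark that the integrals in (11) are oriented and that their intervals may overlap. Consequently, left and right derivatives, simultaneous changes of several switching times, and coinciding switching times need no separate treatment.

## III. Insertion of Modes into a Schedule

Ref. [4] derives both (3) and its mode-insertion formula from a more general statement about perturbations on a short interval. That statement also follows at once from Lemma 2.1.

**Proposition 3.1.** In the setting of Lemma 2.1, fix $\tau\in[0,T)$, continuous functions $v_1,\ldots,v_m:\mathbb R^n\to\mathbb R^n$, and numbers $a_1,\ldots,a_m\in(0,1]$. For small $\lambda>0$, let $I_j(\lambda)\subset[\tau,\tau+\lambda]$ be an interval of length $a_j\lambda$, and suppose that $y_\lambda:[0,T]\to\Gamma$ solves

$$\dot y=h(y,t)+\sum_{j=1}^m\mathbf 1_{I_j(\lambda)}(t)\,v_j(y),\qquad y(0)=x(0). \tag{12}$$

Put $y_0:=x$ and $J(\lambda):=\int_0^TL(y_\lambda)\,dt$. Then

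$$\frac{dJ}{d\lambda^+}(0)=\sum_{j=1}^m a_j\,p(\tau)^\top v_j(x(\tau)). \tag{13}$$

*Proof.* The defect of $y_\lambda$ is the sum in (12), so $\|d\|_1\to0$ as $\lambda\to0$. By (8) and the mean value theorem for integrals,

$$\frac{J(\lambda)-J(0)}{\lambda}=\sum_{j=1}^m a_j\,p_{y_\lambda}(\xi_j)^\top v_j(y_\lambda(\xi_j))$$

for some $\xi_j\in[\tau,\tau+\lambda]$. The uniform convergence in Lemma 2.1 gives (13). ∎

The case $m=1$, $a_1=1$ contains [4, Proposition 2.1]. There $\frac{\partial h}{\partial x}$ is Lipschitz on $\Gamma$ with a constant $K_2$, so one may take

$$K(t)=\Big\|\frac{\partial h}{\partial x}(x(t),t)\Big\|+K_2\operatorname{diam}\Gamma .$$

This is integrable whenever the coefficient of the costate equation is, as is implicit in [4].

**Corollary 3.1.** Let Assumption 2.1 hold, and fix $\bar\tau\in\Lambda$ and $\tau\in[\tau_{i-1},\tau_i)$. Starting at time $\tau$, insert the modes $g_{\beta(1)},\ldots,g_{\beta(m)}$ consecutively, with durations $a_1\lambda,\ldots,a_m\lambda$, where $a_j>0$ and $\sum_ja_j=1$. Then

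$$\frac{dJ}{d\lambda^+}(0)=p(\tau)^\top\Big(\sum_{j=1}^m a_j\,g_{\beta(j)}(x(\tau))-f_i(x(\tau))\Big). \tag{14}$$

*Proof.* For $\lambda<\tau_i-\tau$, the new trajectory lies in $\Gamma$ and solves (12) with $v_j=g_{\beta(j)}-f_i$. ∎

For $m=1$ this is [4, Proposition 4.1]. For $m>1$, Eq. (14) corrects Eq. (26) of [4], as printed in the version we consulted. To see the discrepancy, take $n=1$, $L(x)=x$, and a nominal schedule with the single mode $0$. Insert $g_{\beta(1)}=0$ and $g_{\beta(2)}=1$, with $a_1=a_2=\frac12$. Direct integration gives

$$J(\lambda)-J(0)=\frac{\lambda^2}{8}+\frac{\lambda}{2}(T-\tau-\lambda).$$

The derivative at $0$ is $(T-\tau)/2$. This agrees with (14), since $p(t)=T-t$, whereas the printed expression gives $0$.

## IV. Comparison with Other Proofs

The proof in Section II consists of one product rule and the convergence of $y$ and $p_y$. We compare it with three other routes to (3).

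*Linearizing the state.* Refs. [1], [4] introduce the solution of the variational equation and use a second-order bound on its distance from $y-x$. Ref. [4] also needs the state transition matrix, a second remainder estimate for the cost, and an exchange of the order of integration. Ref. [1] uses Taylor expansions at the switch and three order-of-magnitude estimates, namely its Eqs. (2.14), (2.16), and (2.19). Section II has no variational equation and no approximation whose error must be bounded.

*Differentiating the flow.* The chain rule applied to a composition of flows gives a brief derivation, as does the Lagrange-multiplier calculation, once the state is known to be differentiable. That fact, however, is the analytic content of (3).

To see this, take $N=2$, $f_1\equiv v$, $f_2\equiv0$, and $f_3=f$, and let $L$ be the $j$th component of $f$. If $\phi_t$ is the flow of $f$ and $\xi:=x_0+\tau_1v$, then

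$$J=\int_0^{\tau_1}L(x_0+tv)\,dt+(\tau_2-\tau_1)L(\xi)+\phi^j_{T-\tau_2}(\xi)-\xi^j .$$

Hence $\partial J/\partial\tau_1$ exists exactly when $\phi^j_{T-\tau_2}$ has a derivative at $\xi$ in the direction $v$.

The classical proof that flows are differentiable [6, Ch. V] already contains the averaging and continuity steps of Lemma 2.1. The chain-rule derivation must then assemble the derivatives of the flows and convert them to a costate. Section II applies those two steps directly to the costate, so that the sensitivity of the state is never constructed.

*Pairing with the nominal costate.* The nearest competitor is Rozonoer's increment method for the maximum principle [9], which can be specialized to (1) at comparable length. It uses $p$ in place of $p_y$, and so adds to the right-hand side of (8) the remainder

$$\int_0^T\big((M_y-M_x)^\top p+b_y-b_x\big)^\top z\,dt .$$

One must then show that this term is $o(\|z\|_\infty)$, and that $\|z\|_\infty=O(\|\bar s-\bar\tau\|)$. The averaged costate replaces these two quantitative statements by plain convergence. Although (4) supplies a rate for $z$, our proof never uses it.

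## V. Conclusions

For continuously differentiable data with modal functions of at most linear growth, the cost difference between two schedules with the same modal sequence is given exactly by (11). The switching-time gradient formula of [4] is the limit of this identity, on the boundary of the feasible set as well as in its interior. The same lemma gives the derivative of the cost under the insertion of one or several modes.

## References

[1] M. Aghaee and W.W. Hager. The Switch Point Algorithm. *SIAM Journal on Control and Optimization*, Vol. 59, pp. 2570–2593, 2021. Equation numbers refer to arXiv:2011.10022.

[2] J.F. Bonnans and E. Casas. Un principe de Pontryagine pour le contrôle des systèmes semilinéaires elliptiques. *Journal of Differential Equations*, Vol. 90, pp. 288–303, 1991.

[3] R. Chertovskih, N. Pogodaev, M. Staritsyn, and A.P. Aguiar. Exact Cost-Increment Formula for Optimal Control of Semilinear Evolution Equations. arXiv:2603.16383, 2026.

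[4] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, pp. 110–115, 2006.

[5] D. Estep. A Posteriori Error Bounds and Global Error Control for Approximation of Ordinary Differential Equations. *SIAM Journal on Numerical Analysis*, Vol. 32, pp. 1–48, 1995.

[6] P. Hartman. *Ordinary Differential Equations*. Wiley, New York, 1964.

[7] N.I. Pogodaev and M.V. Staritsyn. Exact Formulae for the Increment of the Objective Functional and Necessary Optimality Conditions, Alternative to Pontryagin's Maximum Principle. *Sbornik: Mathematics*, Vol. 215, pp. 790–822, 2024.

[8] E. Polak. *Optimization: Algorithms and Consistent Approximations*. Springer-Verlag, New York, 1997.

[9] L.I. Rozonoer. L.S. Pontryagin's Maximum Principle in the Theory of Optimum Systems, I. *Automation and Remote Control*, Vol. 20, 1959.

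[10] F. Rüffler and F.M. Hante. Optimal Switching for Hybrid Semilinear Evolutions. arXiv:1605.05153, 2016.

[11] K. Sturm. Minimax Lagrangian Approach to the Differentiability of Nonlinear PDE Constrained Shape Functions without Saddle Point Assumption. *SIAM Journal on Control and Optimization*, Vol. 53, pp. 2017–2039, 2015.

[12] K. Sturm. First-Order Differentiability Properties of a Class of Equality Constrained Optimal Value Functions with Applications. arXiv:2001.04340, 2020.

[13] X. Xu and P.J. Antsaklis. Optimal Control of Switched Autonomous Systems. *IEEE Conference on Decision and Control*, Las Vegas, NV, Dec. 2002.
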